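\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{DLAG: The Optimal Rate for Finding a Common Minimizer over Erasure Channels is $\widetilde\Theta(\kappa+\kappa^{1/3}/p)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $d$ agents whose smooth convex objectives share a minimizer. Each agent owns one coordinate, samples its own objective twice per round, and reaches the others over links that deliver a packet with probability $p$. In this paper, we determine how many rounds the agents need to find the minimizer. If $\kappa$ is the condition number and $d$ is polynomially large in $\kappa/p$, the answer is $\kappa+\kappa^{1/3}/p$, up to logarithmic factors. Thus the network may lose all but a fraction $\kappa^{-2/3}$ of its packets at essentially no cost. The exponent $1/3$ is smaller than the exponent $1/2$ obtained by sending the iterates of an accelerated method to every agent. We attain it with an algorithm called \textit{Dithered Lazy Accelerated Gradient} (DLAG). Its agents leave most of their information about each other out of date, in such a way that the resulting errors amount to a fixed smoothing of the objective. The matching lower bound holds for all randomized protocols, with arbitrary coding, relaying and local computation.
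\end{abstract}

\section{INTRODUCTION}

In a multi-agent system that communicates over a wireless network, no agent knows the current decisions of all the others. Ramaswamy \cite{dspg} studied an optimization problem in this setting. Agent $i$ owns one coordinate of $x\in\R^d$ and can sample an objective $F_i(x)$, but has no gradients. The objectives have a common minimizer, which the agents must find. The experiments in \cite{dspg} connect the agents by independent erasure channels with success probability $p$, and the paper ends by asking for the rate of convergence of its algorithm.

We study the question behind that one: {\it what is the best rate that any algorithm can achieve, and how much of it is due to the erasures?} We answer it for smooth convex objectives in large systems. We begin with the known methods.

\subsection{DSPG and Methods with Limited Communication}

The algorithm of \cite{dspg} is called DSPG. Agent $i$ estimates $\partial_iF_i$ by simultaneous perturbation \cite{spall}, at the last values it has received, and moves its own coordinate. The analysis assumes that the iterates are bounded and that the o.d.e.
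\begin{equation}\label{ode}
\dot x(i)=-\partial_iF_i(x),\qquad 1\le i\le d,
\end{equation}
is globally asymptotically stable. For delayed iterations of this kind, boundedness was later derived from the stability of a scaled o.d.e. \cite{redder}. Rates for asynchronous play are known under a diagonal dominance condition \cite{wang}. A common minimizer does not make \eqref{ode} stable, see Proposition~\ref{p:ode}.

One can instead minimize the average of the $F_i$. Let $\kappa$ be the smoothness constant of the $F_i$ divided by the strong convexity constant of their average. We ignore logarithmic factors in this discussion. One partial derivative from each agent makes up one stochastic gradient \cite{permk}. With a common minimizer, $\kappa$ stochastic gradients suffice, and they can be taken in $\sqrt\kappa$ batches \cite{ws}. Repeating every packet until it arrives then gives $\kappa/p$ rounds.

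Suppose even that the derivatives could be collected for free. An agent receives only about $pd$ packets per round, so telling it $\sqrt\kappa$ query points takes $\sqrt\kappa/p$ rounds. In high dimension, the number of successive query points cannot be reduced \cite{nem,dg}. Compression of the query points has been studied in federated learning \cite{mcm,twodir,marinap}. As far as we know, no earlier guarantee for general smooth strongly convex objectives delivers fewer than order $d\sqrt\kappa$ numbers to each agent.

\subsection{Our Contributions}

{\it We show that the optimal number of rounds is $\kappa+\kappa^{1/3}/p$, up to factors polylogarithmic in $d$.} This is for constant accuracy, packets of logarithmic length, and $d$ at least a fixed power of $\kappa/p$. Theorem~\ref{t:up} gives the algorithm, which converges linearly. Theorem~\ref{t:low} gives the lower bound, with no structural assumption on the protocol. For $p\le\kappa^{-2/3}$, the rate $\kappa^{1/3}/p$ is optimal even when all the objectives are equal.

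The exponent arises as follows. Let the current error be of order one. Each agent holds the query point rounded to its own randomly shifted grid, with a rounding error of order $\rho=\kappa^{-1/2}$. Averaged over the agents, the rounding replaces the objective by a fixed smoothed version of it. A move of length $r$ changes only a fraction $\min\{1,r/\rho\}$ of the rounded coordinates. We use a descent method whose $\sqrt\kappa$ query points make $\kappa^{1/3}$ long jumps, and otherwise travel a total distance of about $\kappa^{1/3}\rho$. Conversely, we construct an objective on which $\kappa^{1/3}$ transfers of $\Omega(d)$ bits must take place one after another.

Several ingredients are borrowed. Randomly shifted grids have uniform rounding errors \cite{schuchman}, and Kalai and Vempala \cite{kv} used them to make a perturbed point change rarely. Compression is viewed as randomized smoothing \cite{dbw} in \cite{mcm,hegazy}. Our descent method is an accelerated proximal scheme \cite{ms,catalyst} with an accelerated stochastic inner loop \cite{lan}. The count $\rho^{-2/3}=\kappa^{1/3}$ also appears in optimization with a ball oracle \cite{ball}. Our hard instance combines Nemirovski's function \cite{nem} with a wall in the spirit of \cite{bjlls} and a smoothing step as in \cite{dg}.

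\section{THE PROBLEM SETUP}\label{s:setup}

There are $d$ agents, and $F=\frac1d\sum_iF_i$. Norms are Euclidean unless marked. We make the following assumptions, where $\kappa\ge2$, $0<p\le1$, and $0<\varepsilon\le1/2$ is the target accuracy.
\begin{itemize}
\item[\bf(A1)] Each $F_i:\R^d\to\R$ is convex and $1$-smooth, i.e., $\nabla F_i$ is $1$-Lipschitz.
\item[\bf(A2)] Some $x^*$ with $\norm{x^*}\le1$ minimizes every $F_i$.
\item[\bf(A3)] $F$ is $(1/\kappa)$-strongly convex.
\item[\bf(A4)] $H:=d^{1/20}\ge C_0\,\kappa\log(1/\varepsilon)/p$, for a large absolute constant $C_0$.
\end{itemize}
A single $F_i$ need not determine $x^*$. We have not optimized the exponent in (A4). All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

A \emph{protocol} runs in rounds. In each round, agent $i$ evaluates $F_i$ at up to two points, and then sends one packet of $B$ bits on each of its $d-1$ outgoing links. Different links may carry different packets. Each packet arrives with probability $p$, independently of everything else, and the sender is not told whether it did. The agents know $d,\kappa,p,\varepsilon$, share random numbers, and may compute freely. At the end, agent $j$ outputs $\hat x(j)$. The protocol \emph{solves the problem} if $P(\norm{\hat x-x^*}\le\varepsilon)\ge3/4$ for all objectives satisfying (A1)--(A3).

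We first record why DSPG is not enough. Its o.d.e. hypothesis can fail even for very well conditioned objectives.

\begin{proposition}\label{p:ode}
Suppose that (A1) and (A2) hold and that every $F_i$ is $(1/\kappa)$-strongly convex. Then $x^*$ is globally asymptotically stable for \eqref{ode}, for all such objectives, if and only if $\kappa<(\sqrt d+1)/(\sqrt d-1)$.
\end{proposition}
\begin{proof}
Let $x^*=0$, $a=(1+1/\kappa)/2$ and $\delta=(1-1/\kappa)/2$. Then $\norm{\nabla F_i(x)-ax}\le\delta\norm x$, so
\[
\sum_ix(i)\,\partial_iF_i(x)\ge a\norm x^2-\delta\norm x\norm x_1\ge(a-\delta\sqrt d)\norm x^2 .
\]
This gives stability if $a>\delta\sqrt d$, which is the stated condition. Conversely, let $R_i$ be the reflection that exchanges $e_i$ and $-\mathbf 1/\sqrt d$, and let $F_i(x)=\frac12x^T(aI+\delta R_i)x$. On the line through $\mathbf1$, \eqref{ode} reads $\dot x=(\delta\sqrt d-a)x$.
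\end{proof}

We will use the following standard facts. For the first three, see \cite{mu,ledoux}.
\begin{itemize}
\item[\bf(F1)] Let $X$ be a sum of independent Bernoulli variables with $\E X\le M$. Then $P(X\ge6M)\le2^{-6M}$, $P(X\ge2M)\le e^{-M/3}$ and $P(X\le\frac23\E X)\le e^{-\E X/18}$.
\item[\bf(F2)] An $\ell$-Lipschitz function $\varphi$ of a uniform point of a unit cube satisfies $P(\varphi-\E\varphi>t)\le e^{-t^2/(2\ell^2)}$.
\item[\bf(F3)] A $1$-Lipschitz function $\varphi$ of a uniform unit vector in $\R^D$ satisfies $P(\varphi-\E\varphi>t)\le e^{-(D-2)t^2/2}$.
\item[\bf(F4)] Suppose that a uniform unit vector is measured along $s$ orthonormal directions, each chosen from the previous answers. The answers are distributed as its first $s$ coordinates. Given the answers, the remaining component is uniform on a sphere in the orthogonal complement. (This follows by induction from rotation invariance.)
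\end{itemize}

\section{DLAG: THE ALGORITHM}\label{s:alg}

DLAG runs in epochs. Each epoch has an error level $\Delta$, which is $1/2$ in the first epoch and is halved afterwards. The first epoch starts at $0$, and each later one starts at the output of its predecessor. There are $\lceil\log_2(20\kappa/\varepsilon^2)\rceil$ epochs. Put $A_k=k(k+1)/2$ and
\begin{gather*}
m=\lceil\kappa^{1/6}\rceil,\qquad A=A_m,\qquad\lambda=64/A,\qquad\gamma_k=4+\lambda A_k,\\
\theta=\sqrt{A/(68\kappa)},\qquad n=\lceil100/\theta\rceil,\qquad b=64mn,\qquad\rho=\sqrt{\Delta/300},\qquad\sigma=\rho/\sqrt d .
\end{gather*}
Since $\kappa^{1/3}/2\le A\le4\kappa^{1/3}$, we have $\theta<1$ and
\begin{equation}\label{par}
100\le n\theta\le101,\qquad m\le A\le n=O(\kappa^{1/3}),\qquad nA\le1700\kappa^{2/3}.
\end{equation}

Algorithm 1 describes one epoch. Agent $j$ stores the $j$-th coordinate of each vector. All operations act coordinatewise, except the computation of the gradient estimate $\hat g(q)$, which we call a \emph{query} at $q$. By (A4), all epochs together make at most $H$ queries.

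\begin{algorithm}[ht]
{\bf Initialization:} $v_0=w_0$ is the starting point of the epoch.\\
\For{$t=0,\dots,n-1$}{
 $y\leftarrow(1-\theta)w_t+\theta v_t$,\quad $x_0\leftarrow y$,\quad $z_0\leftarrow y$\\
 \For{$k=1,\dots,m$}{
  $q_k\leftarrow(A_{k-1}x_{k-1}+kz_{k-1})/A_k$\\
  $z_k\leftarrow(\gamma_{k-1}z_{k-1}+k\lambda y-k\hat g(q_k))/\gamma_k$\\
  $x_k\leftarrow(A_{k-1}x_{k-1}+kz_k)/A_k$
 }
 $w_{t+1}\leftarrow x_m$,\quad $v_{t+1}\leftarrow v_t+(z_m-y)/\theta$
}
{\bf Output:} $\bar w=\frac1n\sum_{t<n}w_t$.
\caption{One epoch of DLAG}
\end{algorithm}

It remains to describe a query. At the start of each epoch, draw shared independent variables $U_{ij}$, uniform on $[0,1)$. Let $Q_i(x)$ be the vector whose $j$-th coordinate is the point of $\sigma(\mathbb Z+U_{ij})$ nearest to $x(j)$. Let $\tilde q$ be the point of the fine grid $(\sigma/d)\mathbb Z^d$ nearest to $q$. Agent $i$ keeps a copy $\xi^i\in\R^d$, which is meant to equal $Q_i(\tilde q)$. Whenever it is told the current value of $\tilde q(j)$, it sets $\xi^i(j)=Q_i(\tilde q)(j)$. Otherwise it keeps the old value. Define
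\[
J_i(x,x')=\{j:Q_i(x)(j)\ne Q_i(x')(j)\},\qquad
\omega(x,x')=p+\min\Big\{1,\frac{\norm{x-x'}_1}{\sigma d}\Big\}.
\]

\noindent{\bf Routing.} Suppose that each agent $i$ has at most one packet, addressed to $\pi(i)$, where $\pi$ is injective and known to all. In one round, $i$ sends it on all its links. In the next round, every agent that received it forwards it to $\pi(i)$. No link is needed twice in a round. All packets arrive, except with probability $d(1-p^2)^{d-2}$. By routing up and down a binary tree, the agents can all learn a sum of $d$ numbers in $O(\log d)$ rounds.

\medskip\noindent{\bf Updating the copies.} At the first query of an epoch, each agent $j$ sends $\tilde q(j)$ on all its links for $\lceil5p^{-1}\log d\rceil$ rounds. At a later query $q$, with predecessor $q'$, there are three steps.
\begin{itemize}
\item[(i)] The agents compute $\omega=\omega(\tilde q,\tilde q')$ by routing.
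\item[(ii)] Each agent $j$ sends $(\tilde q'(j),\tilde q(j))$ once on all its links.
\item[(iii)] For each $i\ne r$, agent $r$ lists the indices $j\in J_i(\tilde q,\tilde q')$ whose pair it has received. For $\lceil360(\omega/p)\log d\rceil$ rounds, it picks a uniform $j$ from this list and sends $(j,\tilde q(j))$ to agent $i$.
\end{itemize}

\noindent{\bf Estimating the gradient.} Next, draw shared independent shifts $s_1,\dots,s_b$, uniform modulo $d$. For each shift $s$, agent $i$ computes
\[
\frac{F_i(\xi^i+ce_{i+s})-F_i(\xi^i-ce_{i+s})}{2c},\qquad c=\varepsilon/d^2,
\]
rounds it to a multiple of $\sigma/d$, and routes it to agent $i+s$. Agent $j$ lets $\hat g(q)(j)$ be the average of the $b$ numbers it obtains. The sensitivity parameter $c$ is constant, and (A4) gives $c\le\sigma/d$ in every epoch.

\subsection{Bounding the Bias and Variance of the Estimate}

DLAG uses only differences of function values. In this section and the next, we may therefore assume that $F_i(x^*)=0$ for all $i$. Let $V$ be uniform on $[-\frac12,\frac12]^d$, and put
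\[
\Phi(x)=\E F(x+\sigma V),\qquad G(x)=\frac1d\sum_i\nabla F_i(Q_i(x)).
\]
The function $\Phi$ is convex and $1$-smooth, and $F\le\Phi\le F+\rho^2$.

For fixed $x$, the vectors $Q_i(x)-x$ are independent copies of $\sigma V$, so $\E G(x)=\nabla\Phi(x)$. However, the query points depend on the $U_{ij}$. We therefore need bounds that hold at all relevant points at once. Let $\mathcal X$ be the set of points of the fine grid within distance $2H\rho$ of $x^*$. Each coordinate takes at most $4Hd^{3/2}+1\le d^2$ values, so $|\mathcal X|\le d^{2d}$.

\begin{proposition}\label{p:dither}
In each epoch, with probability at least $1-2e^{-d}$, the following hold for all $x,x'\in\mathcal X$.
\begin{itemize}
\item[(a)] $\norm{G(x)-\nabla\Phi(x)}\le\rho d^{-1/4}$.
\item[(b)] Fewer than $\sqrt d$ agents $i$ have $|J_i(x,x')|\ge6\omega(x,x')d$.
\end{itemize}
\end{proposition}
\begin{proof}
Fix $x$ and a unit vector $a$. Then $\ip a{G(x)}$ is a function of a uniform point of a $d^2$-dimensional unit cube, with Lipschitz constant $\sigma/\sqrt d=\rho/d$. By (F2), it exceeds its mean by $\rho d^{-1/4}/2$ with probability at most $\exp(-d^{3/2}/8)$. Take a union bound over $\mathcal X$ and a $\frac12$-net of the sphere with at most $5^d$ points. It follows that (a) fails with probability at most $d^{2d}5^d\exp(-d^{3/2}/8)\le e^{-d}$.

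Now fix $x,x'$. The events $j\in J_i(x,x')$ are independent, with probabilities $\min\{1,|x(j)-x'(j)|/\sigma\}$. Hence $\E|J_i|\le\omega d$, and (F1) gives $P(|J_i|\ge6\omega d)\le2^{-6pd}$. So (b) fails with probability at most $d^{4d}2^d2^{-6pd^{3/2}}\le e^{-d}$, where we used $p\ge d^{-1/20}$.
\end{proof}

For a query at $q$, define the sampling noise $\zeta$ by
\[
\zeta(j)=\frac1b\sum_{l=1}^b\partial_jF_{j-s_l}\big(Q_{j-s_l}(\tilde q)\big)-G(\tilde q)(j).
\]
Let $\mathcal F$ denote everything that is determined before the shifts of this query are drawn. Call the query \emph{regular} if $\norm{q-x^*}\le H\rho$.

\begin{proposition}\label{p:oracle}
At every query,
\begin{equation}\label{var}
\E[\zeta\mid\mathcal F]=0,\qquad\E[\norm\zeta^2\mid\mathcal F]\le\frac{F(q)+\rho^2}{16mn}.
\end{equation}
Moreover, with probability at least $19/20$, the following holds at all queries that precede the first irregular one: routing succeeds, packets of $O(\log(d/\varepsilon))$ bits suffice, and
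\begin{equation}\label{bias}
\norm{\hat g(q)-\nabla\Phi(q)-\zeta}\le\beta:=\frac{\rho}{10\sqrt\kappa}.
\end{equation}
\end{proposition}
\begin{proof}
For one shift $s$, the vector $(\partial_jF_{j-s}(Q_{j-s}(\tilde q)))_j$ has mean $G(\tilde q)$ and second moment $\frac1d\sum_i\norm{\nabla F_i(Q_i(\tilde q))}^2$. Since $x^*$ minimizes $F_i$, we have $\norm{\nabla F_i(q)}^2\le2F_i(q)$. Also $\norm{Q_i(\tilde q)-q}\le\rho$. The second moment is thus at most $4F(q)+2\rho^2$. Dividing by $b$ gives \eqref{var}.

Assume the conclusions of Proposition~\ref{p:dither}, and that all queries so far are regular. Their rounded points lie in $\mathcal X$. Call agent $i$ \emph{overloaded} in an update if $|J_i|\ge6\omega d$.

Let $i$ be an agent that is not overloaded. By (F1), except with probability $d^2(e^{-pd/20}+2^{-p^2d})$, every pair in step (ii) reaches at least $pd/2$ agents other than $i$, and every list for $i$ has at most $36p\omega d$ entries. Let $j\in J_i$. In each round of step (iii), each agent holding the $j$-th pair delivers it to $i$ with probability at least $1/(36\omega d)$. These events are independent, so $j$ is missed with probability at most
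\[
\exp\Big(-\frac{pd}2\cdot\frac{360\,\omega\log d}{p}\cdot\frac1{36\omega d}\Big)=d^{-5}.
\]
At the first query of an epoch, each coordinate is also missed with probability at most $d^{-5}$. Including routing, the total probability of these failures is $O(d^{-3})$ per query. Assume that none has occurred.

Then $\xi^i=Q_i(\tilde q)$, unless $i$ has been overloaded during the epoch. There are at most $H\sqrt d$ such agents. Each coordinate of any $\xi^i$ is taken from one of at most $H$ points within distance $2H\rho$ of $x^*$. Hence $\norm{\xi^i-x^*}\le2H^{3/2}\rho$ and
\[
\frac1d\sum_i\norm{\xi^i-Q_i(\tilde q)}^2\le\frac{H\sqrt d}{d}\cdot16H^3\rho^2=\frac{16\rho^2}{H^6}.
\]
Consider the change in the estimate caused by using $\xi^i$ in place of $Q_i(\tilde q)$. By Jensen's inequality and (A1), its conditional mean square is at most the left side. So its norm is at most $\rho/H^2$, except with probability $16/H^2$.

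The finite differences and their rounding add at most $\sigma/d$ to each coordinate, and so at most $\rho/d$ in norm. Replacing $G(\tilde q)$ by $\nabla\Phi(q)$ adds at most $\rho d^{-1/4}+\rho/d$. The total is at most $4\rho/H^2\le\beta$.

Apart from indices, all transmitted numbers are multiples of $\sigma/d\ge\varepsilon/d^2$ and are bounded by a power of $d$. This gives the packet length. Summing the failure probabilities over at most $H$ queries and epochs gives $O(1/H)\le1/20$.
\end{proof}

\section{ANALYZING DLAG}

We now show that an epoch halves the error while its query points move very little. In Propositions~\ref{p:inner} and~\ref{p:outer}, $\hat g$ is any estimator for which \eqref{var} and \eqref{bias} hold at every query, for some $\zeta$. All iterates then have finite second moments.

\subsection{The Inner and Outer Loops}

Fix one inner loop, and condition on everything that precedes it. Put $\Psi(x)=\Phi(x)+\frac\lambda2\norm{x-y}^2$, and let $y^*$ be the minimizer of $\Psi$. Define
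\begin{gather*}
X=\E\norm{x_m-y}^2,\qquad Z=\max_{0\le k\le m}\E\norm{z_k-y^*}^2,\\
S=A^2\beta^2+\frac A{16n}\big(\E\Psi(x_m)+\rho^2\big).
\end{gather*}

\begin{proposition}\label{p:inner}
We have $Z\le4X+S$ and $\sum_{k<m}\E\norm{q_{k+1}-q_k}\le8\sqrt Z\log m$. For every $u$ that is fixed at the start of the loop,
\begin{equation}\label{three}
\E\Phi(x_m)+\frac{34}A\E\norm{z_m-u}^2+\frac{23X}A
\le\Phi(u)+\frac{34}A\norm{y-u}^2+\beta\norm{y-u}+\frac{4S}A .
\end{equation}
\end{proposition}
\begin{proof}
Write $h(x)=\frac\lambda2\norm{x-y}^2$ and $\delta_k=\hat g(q_k)-\nabla\Phi(q_k)$. We have $x_k-q_k=k(z_k-z_{k-1})/A_k$ and $k^2\le2A_k$. Smoothness and convexity of $\Phi$ give
\[
A_k\Phi(x_k)\le A_{k-1}\Phi(x_{k-1})+k\Phi(u)+k\ip{\nabla\Phi(q_k)}{z_k-u}+\norm{z_k-z_{k-1}}^2 .
\]
The point $z_k$ minimizes the quadratic $k\ip{\hat g(q_k)}z+kh(z)+\frac{\gamma_{k-1}}2\norm{z-z_{k-1}}^2$, whose Hessian is $\gamma_kI$. Hence
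\begin{align*}
k\ip{\hat g(q_k)}{z_k-u}={}&kh(u)-kh(z_k)+\tfrac{\gamma_{k-1}}2\norm{z_{k-1}-u}^2\\
&-\tfrac{\gamma_k}2\norm{z_k-u}^2-\tfrac{\gamma_{k-1}}2\norm{z_k-z_{k-1}}^2 .
\end{align*}
Further, $k\ip{\delta_k}{z_{k-1}-z_k}\le k^2\norm{\delta_k}^2/4+\norm{z_k-z_{k-1}}^2$ and $A_kh(x_k)\le A_{k-1}h(x_{k-1})+kh(z_k)$. We combine these, use $\gamma_{k-1}\ge\gamma_0=4$, and telescope:
\begin{equation}\label{tele}
A_k\big(\Psi(x_k)-\Psi(u)\big)+\frac{\gamma_k}2\norm{z_k-u}^2\le2\norm{y-u}^2+N_k(u),
\end{equation}
where $N_k(u)=\sum_{l\le k}\big(l\ip{\delta_l}{u-z_{l-1}}+l^2\norm{\delta_l}^2/4\big)$.

The points $q_k$ and $x_k$ are convex combinations of $z_0,\dots,z_m$ with fixed weights. Their mean square distances from $y^*$ are therefore at most $Z$. Smoothness and $\norm{\nabla F}^2\le2F$ give $F(q)\le2F(y^*)+\norm{q-y^*}^2$. Also $F(y^*)\le\Psi(y^*)\le\E\Psi(x_m)$. By \eqref{var} and \eqref{bias},
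\[
\E\norm{\delta_l}^2\le2\beta^2+\frac{2\E\Psi(x_m)+Z+\rho^2}{8mn}.
\]
Since $\sum_{l\le m}l^2\le mA$ and $m\le A\le n$, we get
\begin{equation}\label{noise}
\E N_k(u)\le A\beta\big(\norm{u-y^*}+\sqrt Z\big)+S-\tfrac12A^2\beta^2+\tfrac14Z .
\end{equation}

Take $u=y^*$ and put $r=\norm{y-y^*}$. Then $\E N_k(y^*)\le S+3Z/4$. By \eqref{tele}, $2Z\le2r^2+S+3Z/4$, that is, $Z\le1.6r^2+0.8S$. Since $\Psi$ is $\lambda$-strongly convex and $\lambda A=64$, \eqref{tele} with $k=m$ gives
\[
32\,\E\norm{x_m-y^*}^2\le2r^2+S+3Z/4\le3.2r^2+1.6S.
\]
Thus $r^2\le2X+0.2r^2+0.1S$. It follows that $r^2\le2.5X+S/8$ and $Z\le4X+S$.

For general $u$, use $\norm{u-y^*}\le\norm{u-y}+\sqrt Z$ and $2A\beta\sqrt Z\le\frac12A^2\beta^2+2Z$ in \eqref{noise}. This gives $\E N_m(u)\le A\beta\norm{u-y}+9X+4S$. Now divide \eqref{tele} by $A$, with $k=m$ and $\gamma_m=68$, to obtain \eqref{three}.

Finally, $q_{k+1}-q_k=\frac2{k+2}(z_k-x_k)+\frac2{k+1}(z_k-z_{k-1})$. Its expected norm is at most $8\sqrt Z/(k+1)$, and we sum over $1\le k<m$.
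\end{proof}

The term $23X/A$ in \eqref{three} is what pays for the movement of the query points. Below, expectations are unconditional.

\begin{proposition}\label{p:outer}
Suppose that $\E F(w_0)\le\Delta$. Then $\E F(\bar w)\le\Delta/2$, and every query of the epoch satisfies $\E\norm{q-x^*}^2=O(\kappa\rho^2)$. Moreover,
\begin{equation}\label{move}
\E\sum\min\Big\{1,\frac{\norm{q-q'}}\rho\Big\}=O(\kappa^{1/3}\log\kappa),
\end{equation}
where the sum is over all pairs of consecutive queries of the epoch.
\end{proposition}
\begin{proof}
Let $X_t,Z_t,S_t$ be the expectations of $X,Z,S$ in the $t$-th inner loop, and put
\[
\mathcal E_t=\E\Big[\Phi(w_t)+\frac1{2\kappa}\norm{v_t-x^*}^2\Big].
\]
By (A3), $\mathcal E_0\le2\Delta+\rho^2\le3\Delta$. Apply \eqref{three} with $u=(1-\theta)w_t+\theta x^*$. Then $y-u=\theta(v_t-x^*)$, $z_m-u=\theta(v_{t+1}-x^*)$, and $34\theta^2/A=1/(2\kappa)$. The other terms satisfy
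\begin{align*}
\Phi(u)&\le(1-\theta)\Phi(w_t)+\theta\rho^2,\\
\beta\theta\norm{v_t-x^*}&\le\frac{\norm{v_t-x^*}^2}{2\kappa n}+\frac{n\theta^2\kappa\beta^2}2,\\
\frac{4S_t}A&\le4A\beta^2+\frac{\mathcal E_{t+1}+32X_t/A+\rho^2}{4n}.
\end{align*}
By \eqref{par} and the definition of $\beta$,
\[
n\theta\rho^2+\tfrac14\rho^2+\tfrac12(n\theta)^2\kappa\beta^2+4nA\beta^2\le300\rho^2=\Delta .
\]
Since $n\ge100$, we conclude that
\begin{equation}\label{pot}
\Big(1-\frac1{4n}\Big)\mathcal E_{t+1}+\theta\,\E\Phi(w_t)+\frac{20X_t}A\le\Big(1+\frac1n\Big)\mathcal E_t+\frac\Delta n .
\end{equation}
In particular $\mathcal E_{t+1}\le(1+2/n)(\mathcal E_t+\Delta/n)$, so $\mathcal E_t\le4e^2\Delta\le30\Delta$ for $t\le n$. Summing \eqref{pot} now gives
\[
\theta\sum_{t<n}\E\Phi(w_t)+\frac{20}A\sum_{t<n}X_t\le42\Delta .
\]
As $F\le\Phi$ and $n\theta\ge100$, convexity gives $\E F(\bar w)\le\Delta/2$.

The same bounds give $\sum_tS_t=O(A\Delta)$. By Proposition~\ref{p:inner}, $\sum_tZ_t=O(A\rho^2)$. By (A3), the $t$-th loop has $\E\norm{y-x^*}^2\le2\kappa\mathcal E_t$. Each of its queries therefore has $\E\norm{q-x^*}^2\le6Z_t+6\kappa\mathcal E_t=O(\kappa\rho^2)$.

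In \eqref{move}, bound each move between two inner loops by $1$. By Proposition~\ref{p:inner} and the Cauchy--Schwarz inequality, the left side is at most
\[
n+\frac{8\log m}\rho\sum_{t<n}\sqrt{Z_t}\le n+O\big(\sqrt{nA}\log m\big).
\]
The claim follows from \eqref{par}.
\end{proof}

\subsection{Convergence Theorem}

\begin{theorem}\label{t:up}
Under (A1)--(A4), DLAG solves the problem with packets of $B=O(\log(d/\varepsilon))$ bits in
\[
O\left(\Big(\kappa+\sqrt\kappa\log d+\frac{\kappa^{1/3}}p\log\kappa\,\log d\Big)\log\frac\kappa\varepsilon\right)
\]
rounds.
\end{theorem}
\begin{proof}
Define an auxiliary run as follows. It agrees with DLAG until the first query that is irregular, or at which the second conclusion of Proposition~\ref{p:oracle} fails. From that query on, it uses $\nabla\Phi(q)+\zeta$ in place of $\hat g(q)$. This run satisfies \eqref{var} and \eqref{bias} at every query. Since $F(0)\le1/2$, Proposition~\ref{p:outer} applies to all its epochs by induction.

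By Markov's inequality, each query of the auxiliary run is irregular with probability $O(\kappa/H^2)$. There are at most $H$ queries, so all are regular with probability at least $19/20$. Together with Proposition~\ref{p:oracle}, this shows that the two runs coincide with probability at least $9/10$.

By (A3) and the number of epochs, the output of the auxiliary run satisfies $\E\norm{\hat x-x^*}^2\le2\kappa\,\E F(\hat x)\le\varepsilon^2/20$. It is therefore $\varepsilon$-accurate with probability at least $19/20$.

It remains to count rounds. We have $\norm{\tilde q-\tilde q'}_1/(\sigma d)\le\norm{q-q'}/\rho+1/d$ and $1/d\le p$. Hence a query takes
\[
O\Big(b+\log d+\frac{\log d}p\min\Big\{1,\frac{\norm{q-q'}}\rho\Big\}\Big)
\]
rounds, where the minimum is read as $1$ for the first query of an epoch. An epoch has $mn=O(\sqrt\kappa)$ queries, and $b=O(\sqrt\kappa)$. By \eqref{move}, the expected total in the auxiliary run is within the stated bound. We stop DLAG after $20$ times this bound. By Markov's inequality, the overall failure probability is at most $4/20$.
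\end{proof}

\section{OPTIMALITY OF DLAG}

We now show that both $\kappa$ and $\kappa^{1/3}/p$ are necessary. The notation in the proof is independent of that in the previous two sections.

\begin{theorem}\label{t:low}
There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $\varepsilon=1/40$, and assume (A4). Every protocol that solves the problem with packets of $B\ge1$ bits takes
\[
\Omega\Big(\kappa+\frac{\kappa^{1/3}}{pB}\Big)
\]
rounds. If $pB\le1/100$, the bound $\Omega(\kappa^{1/3}/(pB))$ holds even for instances with $F_1=\dots=F_d$.
\end{theorem}
\begin{proof}
Let $T$ be the number of rounds.

\medskip\noindent{\it Step 1: the bound $\Omega(\kappa)$.}
Let $x^*$ be a uniform unit vector. Give $\lceil d/\kappa\rceil$ agents the objective $\frac12\norm x^2-\ip{x^*}x$, and give the others the objective $0$. Then (A1)--(A3) hold. If $T\le\kappa/32$, the system makes at most $d/8$ linear measurements of $x^*$. By (F4) and Markov's inequality, the unmeasured component has norm at least $1/\sqrt2$ with probability at least $3/4$. Its conditional law is symmetric, so on this event the protocol fails with probability at least $1/2$. Hence $T>\kappa/32$.

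This proves the theorem if $pB>1/100$. From now on, let
\[
s=\Big\lfloor\frac1{100pB}\Big\rfloor\ge1,\qquad K=\big\lfloor(\kappa/145)^{1/3}\big\rfloor\ge8 .
\]
We assume that $T\le\lfloor K/2\rfloor s$ and show that the protocol fails.

\medskip\noindent{\it Step 2: the objective.}
Let $a_1,\dots,a_K$ be uniformly random orthonormal vectors in $\R^d$. Let $P_k$ be the projection onto the orthogonal complement of $a_1,\dots,a_k$. Put $\tau=1/(8K^2)$ and $R^2=20K^3$. For $1\le k\le K$, define
\begin{align*}
W_k(u)&=\norm u^2-\sum_{j\le k}\big(|\ip{a_j}u|-\tau\big)_+^2,\\
f_k(u)&=\max\Big\{\max_{j\le k}\big(-\ip{a_j}u-3j\big),\ K\big(W_k(u)-5\big),\ 2K\big(\norm u^2-R^2\big)\Big\},\\
\Gamma_k(x)&=\min_u\Big\{f_k(u)+\frac{9K}2\norm{u-x}^2\Big\}+\frac{\norm x^2}{32K^2}.
\end{align*}
We can write $W_k(u)=\norm{P_ku}^2+\sum_{j\le k}\phi(\ip{a_j}u)$, where $\phi(t)=t^2$ for $|t|\le\tau$ and $\phi(t)=2\tau|t|-\tau^2$ otherwise. So $W_k$ is convex and differentiable, with
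\begin{equation}\label{wall}
W_k(u)\ge\norm{P_ku}^2,\qquad\norm{\nabla W_k(u)}^2\le4W_k(u).
\end{equation}
Thus $f_k$ is convex and $f_k\ge-5K$. The first term of $\Gamma_k$ is a Moreau envelope, which is convex and $9K$-smooth. Hence $\Gamma_K$ has condition number at most $144K^3+1\le\kappa$.

Let $x^*$ minimize $\Gamma_K$, and let $u^*$ attain the minimum in its definition at $x^*$. At $\bar x=4K\sum_ja_j$ we have $\norm{\bar x}^2=16K^3$ and $W_K(\bar x)\le1$. So $f_K(\bar x)\le-4K$ and $\Gamma_K(x^*)\le-3.5K$. Since $f_K\ge-5K$, it follows that $\norm{x^*}^2\le48K^3$ and $\norm{u^*-x^*}\le1$. Also $f_K(u^*)\le-3.5K$, so $\ip{a_j}{u^*}\ge K/2$. Therefore
\begin{equation}\label{opt}
\norm{x^*}\le7K^{3/2},\qquad\ip{a_j}{x^*}\ge K/2-1\quad(1\le j\le K).
\end{equation}
Give every agent the objective $x\mapsto\Gamma_K(7K^{3/2}x)$, divided by $49K^3(9K+1/(16K^2))$. Then (A1)--(A3) hold. We continue in the unscaled coordinates.

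\medskip\noindent{\it Step 3: when later directions are invisible.}
Fix $x$ and $k<K$, and let $u$ attain the minimum in the definition of $\Gamma_k(x)$. We claim that $\Gamma_k(x)=\Gamma_K(x)$ provided that
\begin{itemize}
\item[(a)] either $\norm u>2R$, or $|\ip{a_j}u|<\tau$ for all $j>k$; and
\item[(b)] $\ip{a_k}x^2\le\frac15\norm{P_{k-1}x}^2$.
\end{itemize}
It suffices to show that $f_k=f_K$ near $u$, because a local minimum of a convex function is global. If $\norm u>2R$, the last term of the maximum dominates near $u$ in both functions.

Otherwise, suppose first that $f_k(u)\le-3k-2$. Then $\ip{a_k}u\ge2$ and $W_k(u)\le5$. The vector $9K(x-u)$ is a convex combination of the gradients $-a_j$, $K\nabla W_k(u)$ and $4Ku$. By \eqref{wall}, $x=(1+\alpha)u+w$ with $\alpha\ge0$ and $\norm w\le2\sqrt5/9<1/2$. Hence $\ip{a_k}x\ge\frac32(1+\alpha)$ and $\norm{P_kx}<3(1+\alpha)$. This contradicts (b), since $\norm{P_{k-1}x}^2=\ip{a_k}x^2+\norm{P_kx}^2$.

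Thus $f_k(u)>-3k-2$. By (a), $W_K=W_k$ near $u$, and the affine terms with $j>k$ are below $-3k-2$ near $u$. This proves the claim.

\medskip\noindent{\it Step 4: each direction takes $s$ rounds.}
Divide time into phases of $s$ rounds. Consider a modified run, in which the evaluations of phase $k$ are answered by $\Gamma_k$. Up to the end of phase $k$, this run depends on the objective only through $a_1,\dots,a_k$. By Step 3, it coincides with the real run if all its evaluations satisfy (a) and (b).

Consider (a) for an evaluation in phase $k$. Given $a_1,\dots,a_k$, the random numbers and the erasures, the point $u$ is fixed. Each later $a_j$ is uniform on the unit sphere in the range of $P_k$. By (F3), (a) fails with probability at most
\[
2K\exp\big(-\Omega(d\tau^2/R^2)\big)=2K\exp\big(-\Omega(d/K^7)\big).
\]

For (b), fix a phase $k$ and an agent $i$. By (F1), the agent receives at most $2pds$ packets in this phase, except with probability $e^{-pds/3}$. Condition on an erasure pattern with this property, on all the random numbers, and on $a_1,\dots,a_{k-1}$. The state of the agent at the start of the phase is now fixed. The vector $a_k$ is uniform on the unit sphere in the range of $P_{k-1}$, whose dimension is at least $d/2$. The packets that the agent receives have at most $2^{2pdsB}\le2^{d/50}$ possible lists of contents.

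Fix one such list, and run the agent with these contents. By rotation invariance, $\Gamma_k(x)$ is a fixed function of $\norm x$ and $\ip{a_1}x,\dots,\ip{a_k}x$. So the agent makes at most $2s$ adaptive linear measurements of $a_k$, along the vectors $P_{k-1}x$. If one of its evaluations violates (b), the projection of $a_k$ onto the span of these vectors has norm greater than $1/\sqrt5$.

By (F4), this norm is stochastically dominated by the norm of the first $2s$ coordinates of a uniform unit vector. The latter has mean at most $\sqrt{4s/d}\le1/10$. By (F3), the violation has probability at most $e^{-d/40}$. A union bound over the lists gives $2^{d/50}e^{-d/40}\le e^{-d/100}$. This covers the list that the agent actually receives, however it depends on $a_k$.

By (A4), $T\le d$, $K^7\le d^{7/60}$ and $pd\ge d^{19/20}$. Summing over all agents, phases and evaluations, the two runs coincide with probability at least $9/10$.

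\medskip\noindent{\it Step 5: the output.}
The output $\hat x$ of the modified run depends on the objective only through $a_1,\dots,a_{\lfloor K/2\rfloor}$. If $\norm{\hat x}>2R$, then $\norm{\hat x-x^*}\ge K^{3/2}$ by \eqref{opt}. By (F3), except with probability $1/10$, either this case occurs or $|\ip{a_j}{\hat x}|\le1$ for all $j>\lfloor K/2\rfloor$. In the second case, \eqref{opt} gives
\[
\norm{\hat x-x^*}^2\ge\frac K2\Big(\frac K2-2\Big)^2\ge\frac{K^3}{32}.
\]
After scaling by $7K^{3/2}$, the error is at least $1/(7\sqrt{32})>1/40$ in both cases. The protocol therefore fails with probability at least $4/5$ on the random objective, and hence on some fixed one. We conclude that $T>\lfloor K/2\rfloor s=\Omega(\kappa^{1/3}/(pB))$.
\end{proof}

Take $\varepsilon=1/40$ and $B=C\log d$, with $C$ a large constant. Theorems~\ref{t:up} and~\ref{t:low} then show that the optimal number of rounds is $\kappa+\kappa^{1/3}/p$, up to factors polylogarithmic in $d$.

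\section{CONCLUSIONS AND FUTURE WORKS}

We determined the optimal rate for the common minimizer problem of \cite{dspg} over independent erasure channels, for smooth convex objectives in large systems. Up to logarithms, sampling is the bottleneck when $p\ge\kappa^{-2/3}$, and the rate is then that of a perfect network. Below this value, the rate is $\kappa^{1/3}/p$. DLAG still makes $\sqrt\kappa$ successive queries, but each agent is sent only the equivalent of $\kappa^{1/3}$ query points.

DLAG uses synchronous rounds, shared random numbers, relaying, exact function values, and knowledge of $\kappa$ and $p$. We do not know whether the same rate is possible with unsynchronized clocks. Other open questions are the exact logarithmic factors, the rate when $d$ is small compared with $\kappa/p$, and the rate for equal objectives when $p>\kappa^{-2/3}$.

\end{document}
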